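# The Capacitated Vehicle Routing Problem: No Small Linear Relaxation Makes Rounded Capacity Inequalities Tractable, Unless NP = ZPP

Claude

*Autonomous unpublished manuscript*

**Abstract**

Exact algorithms for the *Capacitated Vehicle Routing Problem* (CVRP) usually obtain lower bounds by adding *rounded capacity* (RC) inequalities to a linear relaxation. We prove the conjecture that the separation problem for these inequalities is strongly $\mathcal{NP}$-hard. This alone does not make the bounds hard to compute, since a well-chosen relaxation might imply the inequalities, or make them easy to separate. Our main result rules this out for all small relaxations. Take any linear relaxation for $n$ customers that has an extended formulation with at most $2^{n^{1-\varepsilon}}$ inequalities, for a fixed $\varepsilon>0$, and add the RC inequalities. Unless $\mathcal{NP}=\mathcal{ZPP}$, the result cannot be solved exactly in pseudo-polynomial time, even with unit demands and symmetric metric costs. If the relaxation does not depend on how the customers are numbered, the assumption $\mathcal P\ne\mathcal{NP}$ suffices.

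**Keywords:** vehicle routing, cutting planes, extended formulations, computational complexity.

## 1 Introduction

In the *capacitated vehicle routing problem* (CVRP), $n$ customers with integer demands must be served from one depot by vehicles of capacity $Q$. Each customer must lie on exactly one route, and the total travel cost is to be minimised. The *rounded capacity* (RC) inequalities say that every set of customers must be entered often enough for its demand to be delivered. They are central to both branch-and-cut [16] and branch-cut-and-price algorithms [11, 19].

Letchford and Salazar-González [15] asked how strong a linear programming (LP) relaxation of the CVRP can be, if it has to be solvable in *pseudo-polynomial* time. They gave several such relaxations, and found that RC inequalities improved all of them. Separating RC inequalities is $\mathcal{NP}$-hard, and was conjectured to be strongly $\mathcal{NP}$-hard (see [7, 15]). It is remarked in [15] that, if the conjecture holds, none of their five relaxations with RC inequalities can be solved in pseudo-polynomial time.

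There are really two questions here. The first is whether the conjecture is true. The second is whether a better formulation could get around it. A family of inequalities can be hard to separate in general, yet easy or redundant over a suitable relaxation. Indeed, the *arc-packing* relaxation of [15] implies all *knapsack large multistar* inequalities, without separating any of them. One might hope for a formulation that does something similar for the RC inequalities.

We prove the following results, all of which hold with unit demands.

- RC separation is strongly $\mathcal{NP}$-hard, even for solutions of the set partitioning relaxation with elementary routes. Under the *exponential time hypothesis* (ETH), one cannot even detect violations that are close to the largest possible (Theorem 1).
- It is strongly $\mathcal{NP}$-hard to compute any number between the RC bound and the bound of that relaxation with RC inequalities added. This covers the five relaxations in [15] (Theorem 2).
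- Adding RC inequalities to *any* relaxation that has an extended formulation of size at most $2^{n^{1-\varepsilon}}$, for a fixed $\varepsilon>0$, gives an LP that cannot be solved in pseudo-polynomial time, unless $\mathcal{NP}=\mathcal{ZPP}$ (Theorem 3).

The last of these is the main result. (Recall that $\mathcal{ZPP}$ is the class of problems solvable without error in expected polynomial time.) It assumes nothing about what the variables of the formulation mean, or how columns are priced. The idea is that every small formulation must overlook some matching inequality. We make that inequality equivalent, on a certain affine subspace, to many different RC inequalities. We then move off the subspace, in such a way that one of them remains violated exactly when a given graph has a large clique.

Section 2 recalls the relevant literature. Section 3 gives two constructions, from which the three theorems are derived in Section 4. Section 5 discusses the limits of the results.

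We use the following conventions. All demands equal one, and $Q\le n$. Costs are symmetric, and are called *metric* if they are positive and satisfy the triangle inequality. Hardness in this setting carries over to general demands and asymmetric costs. Node $0$ is the depot, $V_c=\{1,\dots,n\}$ is the set of customers, and $E$ is the edge set of the complete graph on $V_c\cup\{0\}$. The variable $x_e$ counts the traversals of edge $e$. (A directed formulation is projected into this space by adding the variables of opposite arcs.) In any graph, $\delta(S)$ is the set of edges with exactly one end in $S$, and $x(F)$ means $\sum_{e\in F}x_e$. Finally, $H$ always denotes an auxiliary graph with $g$ nodes, and $e(A)$ is the number of edges of $H$ with both ends in $A$.

## 2 Literature Review

We first discuss the RC inequalities, then the relaxations to which they are added, and then the results that our proofs use.

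### 2.1 Rounded capacity inequalities

The LP relaxation of the two-index formulation [14] has the constraints

$$x(\delta(i))=2\qquad(i\in V_c) \tag{1}$$

$$x(\delta(S))\ge 2\lceil |S|/Q\rceil\qquad(S\subseteq V_c) \tag{2}$$

$$x_e\ge 0\qquad(e\in E). \tag{3}$$

The constraints (2) are the RC inequalities. We write `RC` for the polytope (1)–(3), and define the *slack* of $S$ at $x$ as

$$s_S(x)=\tfrac12\,x(\delta(S))-\lceil |S|/Q\rceil .$$

Diarrassouba [7] proved that RC separation is $\mathcal{NP}$-hard, which leaves room for a pseudo-polynomial algorithm. In practice, heuristics are used [16]. The *comb* inequalities, another standard family, were recently shown to be $\mathcal{NP}$-hard to separate as well [10].

### 2.2 Relaxations based on column generation

The set partitioning relaxation [3] assigns a non-negative weight to every elementary route, so that the routes through each customer have total weight one. The weighted sum of the edge vectors of the routes is a point $x$. We write `SPE` for the set of such points. They satisfy $x(\delta(S))\ge 2|S|/Q$, and hence $s_S(x)>-1$, for all $S$. Computing the `SPE` bound is $\mathcal{NP}$-hard [8].

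The relaxations `nSP`, `MCF2K`, `AP` and `nSP+AP` use non-elementary routes, vehicle loading patterns, or both. It is shown in [15] that they can be solved in pseudo-polynomial time, and that their projections contain `SPE`. The five relaxations mentioned above are `RC` and the intersections of these four with `RC`.

### 2.3 Matchings, extended formulations and cliques

An *extended formulation* of a polyhedron is a linear system that projects onto it. Its *size* is the number of inequalities. For even $N$, let $K_N$ be the complete graph on $\{1,\dots,N\}$, and let $F_N$ be the set of non-negative vectors $y$ on its edges with $y(\delta(a))=1$ for every node $a$. By an *odd set* we mean a node set $U$ of odd cardinality with $3\le|U|\le N-3$.

We use the following known results.

(a) The perfect matching polytope of $K_N$ consists of the points $y\in F_N$ with $y(\delta(U))\ge1$ for all odd sets $U$ (Edmonds [9]).

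(b) Every extended formulation of that polytope has size $2^{\Omega(N)}$ (Rothvoss [20]).

(c) For polyhedra described by inequalities of polynomially bounded encoding length, optimisation and separation are polynomially equivalent [12].

(d) Deciding whether $H$ has a $k$-clique is $\mathcal{NP}$-complete, even if $H$ is *circulant*, i.e., invariant under the cyclic shifts of its nodes [5].

(e) Assume ETH and fix $\rho>0$. No polynomial algorithm distinguishes graphs with a $k$-clique from graphs in which every $k$ nodes span at most $\rho\binom k2$ edges, where $k$ is part of the input [17].

(f) Assume ETH. There is no computable $f$ such that $k$-cliques can be detected in time $f(k)\,g^{o(k)}$ [4].

Avis and Tiwary [2] also applied extension complexity to a family of routing inequalities, showing that the polytope defined by the comb inequalities needs formulations of exponential size. Our use of (b) is different, since it leads to a lower bound on running time. Encoding dense subgraphs as cuts with one side of bounded size is a standard device (see, e.g., [13]).

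## 3 Two Constructions

Subsection 3.1 gives a convenient way to evaluate slacks. Subsection 3.2 constructs a point of `SPE`, which is used for Theorems 1 and 2. Subsection 3.3 gives the construction for Theorem 3.

### 3.1 Pieces and waste

Fix $S\subseteq V_c$. A *piece* of a route is a maximal sequence of consecutive customers that belong to $S$. The *waste* of a piece with $p$ customers is $Q-p$, which is non-negative. Given weighted routes that yield $x\in$ `SPE`, each piece inherits the weight of its route. The pieces have total weight $x(\delta(S))/2$, and their weighted lengths add up to $|S|$. So the total weighted waste is

$$w_S(x)=\tfrac Q2\,x(\delta(S))-|S| .$$

This has two immediate consequences.

- If $w_S(x)\ge Q-1$, then $s_S(x)\ge0$.
- If $x$ is a CVRP solution, then $s_S(x)=\lfloor w_S(x)/Q\rfloor$. In particular, $s_S(x)=0$ if and only if $w_S(x)\le Q-1$.

### 3.2 A fractional set partitioning solution

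Let a graph $H$ and integers $r>k\ge3$ be given. Set

$$t=r+1,\qquad \sigma=t(k-1)-1,\qquad m=t(g+k),$$

$$L=r(2m-\sigma),\qquad Q=L+2,\qquad \nu=m+1/r .$$

Since $2m-\sigma\ge\max\{m+1,\,2tg\}$ and $r\ge4$, we have

$$mQ-\sigma=\nu L,\qquad L\ge4\nu,\qquad Q\ge 2rtg. \tag{4}$$

For each node $u$ of $H$, create a *core* $C_u$ of $mQ-\sigma$ customers, arranged in a cyclic order. For each edge $uv$ of $H$, create $t$ pairs of customers. Each pair has a *head* $j$ and a *tail* $j'$, and is said to be *attached* to $u$ and to $v$.

Each route starts at some customer of some core $C_u$, and visits $L$ consecutive customers of that core. For each starting point, we use the following routes:

- For each pair attached to $u$, one route goes on to the head, then the tail, and then the depot. It has weight $1/(2\nu L)$.
- One more route returns directly to the depot. Its weight brings the total for this starting point up to $1/L$.

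The last weight is non-negative, because at most $tg\le2\nu$ pairs are attached to $u$. All routes are elementary and have at most $Q$ customers. Each core customer is covered with weight one, and each pair is covered with weight $1/2$ from each of its two cores. We therefore obtain a point $x^*\in$ `SPE`. The number of customers is polynomial in $g$ and $r$, and so is the common denominator $2r\nu L$ of the entries of $x^*$.

For a node set $A$ of $H$, let $S_A$ consist of the cores of the nodes in $A$, together with the pairs of the edges inside $A$.

**Lemma 1** *(i) If $A$ is a $k$-clique, then $\lceil|S_A|/Q\rceil=mk+1$ and $s_{S_A}(x^*)=-(1-k/r)$.*

*(ii) If $2e(A)<(k-1)|A|$ whenever $0<|A|<r$, then $x^*$ satisfies all RC inequalities.*

**Proof.** For every $A$ we have

$$2t\,e(A)-\sigma|A|=t\bigl(2e(A)-(k-1)|A|\bigr)+|A| . \tag{5}$$

If $A$ is a $k$-clique, this gives $|S_A|=mkQ+k$. The routes of each core have total weight $\nu$, so $x^*(\delta(S_A))/2=k\nu=mk+k/r$. This proves (i).

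For (ii), take any $S\subseteq V_c$. Suppose first that $S$ contains $p$ customers of some core $C_u$, with $0<p<|C_u|$. Each of them is the first customer on routes of total weight $1/L$. At least one of them has its cyclic predecessor outside $S$, and so starts a piece on every route that visits it. Hence the pieces that start in $C_u$ have total weight at least $1+(p-1)/L$. There are two cases.

- If $S$ contains no head attached to $u$, these pieces have weighted length $p$. Their waste is then at least $Q+(p-1)Q/L-p\ge Q-1$.
- Otherwise, note that the routes whose last core customer lies in $S\cap C_u$ have weight $p/L$. So the weighted length is at most $p+2p/L=pQ/L$, and the waste is at least $Q-Q/L=Q-1-2/L$. Moreover, some route of weight $1/(2\nu L)$ goes from a customer in $C_u\setminus S$ to a head in $S$. This creates a further piece, with at most two customers. By (4), it adds at least $1/(2\nu)\ge2/L$ to the waste.

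In both cases $w_S(x^*)\ge Q-1$, so $S$ is not violated. The same is true if $S$ contains a tail but not its head, since the tail then forms a piece by itself on routes of total weight one.

We may therefore assume that $S$ consists of the cores of a node set $A$, some heads, and some of their tails. Let $b$ be the number of couples $(j,u)$ such that $j\in S$ is a head attached to a node $u\notin A$. Each couple accounts for pieces of weight $1/2$. Thus

$$\tfrac12\,x^*(\delta(S))=m|A|+\zeta,\qquad\text{where }\ \zeta=|A|/r+b/2 .$$

Also, $|S|=m|A|Q+X$, where $X\le 2t\,e(A)-\sigma|A|+2b$. It remains to show that $\lceil X/Q\rceil\le\zeta$.

If $\zeta\ge1$, then (4) gives $X\le tg|A|+2b\le Q\zeta/2$, and $\lceil\zeta/2\rceil\le\zeta$. If $\zeta<1$, then $|A|<r$ and $b\le1$. When $A$ is empty, $b$ is even, so $S$ is empty. When $A$ is not empty, (5) and the hypothesis give $X\le -t+(r-1)+2=0$. $\square$

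### 3.3 Hiding a matching inequality

The second construction is independent of the first. Let $k\ge2$, and let $H$ have $\mu\ge\binom k2$ edges. We assume that $H$ contains $k+1$ designated isolated nodes, called *dummies*. Let $N\ge6$ be even, and set $h=k+1$ and $Q=2h$. The customers are:

- a *block* $B_a$ of $h$ customers, for each node $a$ of $K_N$;
- a *block* $C_u$ of $Q-1$ customers, for each node $u$ of $H$;
- $g$ further customers, called *fillers*.

A *standard solution* is specified by a perfect matching $M$ of $K_N$, a bijection from the nodes of $H$ to the fillers, and an ordering of each block. For each $ab\in M$, one vehicle serves $B_a$ and then $B_b$. For each node $u$ of $H$, one vehicle serves $C_u$ and then the filler assigned to $u$. We call the latter "route $u$". Every vehicle is full.

Let $\xi^{ab}$ be the average edge vector of the route through $B_a$ and $B_b$, over all orderings. Let $\xi^0$ be the average total edge vector of the routes $u$, over all orderings and bijections. For $y\in F_N$, define

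$$\Phi(y)=\xi^0+\sum_{ab}y_{ab}\,\xi^{ab}.$$

This point satisfies (1) and (3). Each edge between $B_a$ and $B_b$ has value $y_{ab}/h^2$, and no other entry depends on $y$. If $y$ is a perfect matching, then $\Phi(y)$ is an average of CVRP solutions.

Now fix an odd set $U$, with complement $\bar U$. Call a perfect matching *tight* if it has exactly one edge in $\delta(U)$, and let $y^U$ be the average of the tight matchings. Every edge of $K_N$ lies in some tight matching. The next lemma identifies the RC inequalities that can detect a small violation of $y(\delta(U))\ge1$.

**Lemma 2** *Suppose that $s_S(\Phi(y^U))=0$. Then either $s_S(\Phi(y))=0$ for all $y\in F_N$, or*

$$s_S(\Phi(y))=\tfrac12\bigl(y(\delta(U))-1\bigr)\qquad(y\in F_N). \tag{6}$$

*In the second case, $S$ is a union of blocks and fillers, and the set $W=\{a:B_a\subseteq S\}$ equals $U$ or $\bar U$. Moreover, the set $A=\{u:C_u\subseteq S\}$ either contains all nodes of $H$, or satisfies $|A|\le k$ with no filler in $S$.*

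*Conversely, (6) holds if $S$ is a union of blocks with $W=U$ and $|A|\le k$.*

**Proof.** The point $\Phi(y^U)$ is an average of all standard solutions with a tight matching. So each of these solutions has waste at most $Q-1$. Let $\lambda_a=|S\cap B_a|/h$. Up to an additive constant, $s_S(\Phi(y))$ equals

$$\tfrac12\sum_{ab}y_{ab}\bigl(\lambda_a(1-\lambda_b)+\lambda_b(1-\lambda_a)\bigr). \tag{7}$$

Suppose first that $S$ splits a block $Z$. Order $Z$ so that the customer next to the depot is in $S$, and its neighbour in $Z$ is not. This creates a piece with waste $Q-1$. Hence, for every tight matching, all other pieces are entire routes. If $Z=B_a$, it follows that $\lambda_b=0$ for all $b\ne a$. If $Z=C_u$, it follows that the $\lambda_a$ are all zero or all one. In each case, (7) is constant on $F_N$.

Now suppose that $S$ splits no block. Then (7) equals $y(\delta(W))/2$. This is constant if $|W|\in\{0,1,N-1,N\}$, so assume otherwise. Each matching edge in $\delta(W)$ creates waste $h=Q/2$. So no tight matching has two edges in $\delta(W)$. Since some tight matching has one, $|W|$ is odd, and $W$ is an odd set.

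We claim that $W$ splits neither $U$ nor $\bar U$. By symmetry, suppose that it splits $U$. For this argument we may replace $W$ by its complement, so assume that $|W\cap U|$ is odd. Choose $a\in W\cap U$ and distinct nodes $b,b'\in U\setminus W$. If $W$ contains a node $a'\in\bar U$, consider the edges $ab$ and $a'b'$. If not, choose $a'\in W\setminus\{a\}$ and $b''\in\bar U$, and consider $ab$ and $a'b''$. In either case, we have two disjoint edges of $\delta(W)$, one inside $U$ and one in $\delta(U)$. They extend to a tight matching, which is a contradiction.

Thus $W\in\{U,\bar U\}$, and (6) follows. The routes $u$ can contribute a waste of at most $Q-1-h=k$. If $S$ contained a filler and omitted some block $C_u$, then placing that filler on route $u$ would create waste $Q-1>k$. If $S$ contains no filler, each $u\in A$ creates waste one, so $|A|\le k$.

For the converse, every standard solution with a tight matching has waste $h+|A|\le Q-1$. So $s_S(\Phi(y^U))=0$, and (7) gives (6). $\square$

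We call the sets that satisfy (6) *critical*. On the image of $\Phi$, they all yield the same inequality. We now construct a point at which their slacks differ.

Fix a standard solution with a tight matching. It has a route $\pi$ that serves two blocks indexed by $U$, and a route $\bar\pi$ that serves two blocks indexed by $\bar U$. Direct all routes, with the fillers last. To *swap* two routes is to exchange their last $h$ customers, which yields another CVRP solution. Consider the following list of solutions, each obtained from the fixed one by a single swap:

- for each edge $uv$ of $H$, one solution in which routes $u$ and $v$ are swapped;
- for each node $u$ of $H$, $\deg(u)$ copies of the solution in which $\pi$ and $u$ are swapped;
- for each dummy $u$, $2\mu$ copies of the solution in which $\bar\pi$ and $u$ are swapped.

Let $\ell$ be the length of the list, let $\hat x$ be its average, and set

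$$\gamma=\bigl(2\mu-k(k-1)+1\bigr)/\ell>0 .$$

**Lemma 3** *Some critical set $S$ has $s_S(\hat x)<\gamma$ if and only if $H$ has a $k$-clique.*

**Proof.** Let $S$ be critical, with $W$ and $A$ as in Lemma 2. Each of the routes $\pi$, $\bar\pi$ and $u$ is either *inside*, meaning that $S$ contains all of its customers except possibly the filler, or *outside*, meaning that $S$ contains none of them. Swapping an inside route with an outside route increases the number of pieces by one. Any other swap leaves it unchanged. The fixed solution has slack zero, so $\ell\,s_S(\hat x)$ is the number of listed swaps of the first kind.

Let $d$ be the number of dummies in $A$. If $W=\bar U$, then $\pi$ is outside and $\bar\pi$ is inside, so

$$\ell\,s_S(\hat x)\ge\sum_{u\in A}\deg(u)+2\mu(k+1-d)\ge2\mu .$$

Here we have used the fact that $A$ contains either all nodes or at most $k$. If $W=U$, then

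$$\ell\,s_S(\hat x)=|\delta(A)|+\sum_{u\notin A}\deg(u)+2\mu d=2\mu-2e(A)+2\mu d .$$

This is again at least $2\mu$ when $A$ contains all nodes. Note that $2\mu>\ell\gamma$. When $|A|\le k$, the last expression is less than $\ell\gamma$ exactly when $A$ is a $k$-clique. By the last part of Lemma 2, every $k$-clique arises from a critical set. $\square$

## 4 Complexity Results

We treat separation in Subsection 4.1, the known relaxations in Subsection 4.2, and arbitrary small relaxations in Subsection 4.3.

### 4.1 The separation problem

The first part of the following theorem is the conjecture mentioned in the introduction.

**Theorem 1** *Consider unit demands and points $x\in$ `SPE`, with all numbers encoded in unary.*

*(i) It is $\mathcal{NP}$-complete to decide whether $x$ violates an RC inequality.*

*(ii) Assume ETH and fix $\varepsilon\in(0,1)$. No polynomial algorithm distinguishes the points that satisfy all RC inequalities from those with $s_S(x)\le-(1-\varepsilon)$ for some $S$.*

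**Proof.** Membership in $\mathcal{NP}$ is clear. Given $H$ and $k\ge3$, apply Lemma 1 with $r=k+1$. The inequality $2e(A)<(k-1)|A|$ always holds for $0<|A|<k$, and it holds for $|A|=k$ unless $A$ is a clique. So $x^*$ violates an RC inequality if and only if $H$ has a $k$-clique.

For (ii), use result (e) with $\rho=\varepsilon/2$, and take $r=\lceil k/\varepsilon\rceil$. We may again assume that $k\ge3$. A $k$-clique gives a slack of at most $-(1-\varepsilon)$. Suppose instead that every $k$ nodes span at most $\rho\binom k2$ edges, and let $k\le|A|<r$. Averaging over the $k$-subsets of $A$ gives

$$2e(A)\le\rho|A|(|A|-1)<k|A|/2\le(k-1)|A| .$$

Lemma 1(ii) then applies. $\square$

Since $s_S(x)>-1$ on `SPE`, the violation in (ii) is essentially the largest possible.

### 4.2 The known relaxations

The next result concerns the values of the bounds.

**Theorem 2** *It is $\mathcal{NP}$-hard to compute any number between the `RC` bound and the bound of `SPE` $\cap$ `RC`, even with unit demands and metric costs in $\{2,\dots,8\}$.*

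**Proof.** Let $H$ be circulant, and use the construction of Subsection 3.2 with $r=k+1$. For a head $j$ attached to $u$ and $v$, let $D_j$ be the set of edges that join $j$ to a node outside $C_u\cup C_v\cup\{j'\}$. Define $c'$ by

$$c'x=\sum_u x(\delta(C_u))+2\sum_j x(D_j).$$

If $H$ has no $k$-clique, then $x^*$ lies in `SPE` $\cap$ `RC`, and

$$c'x^*=2g\nu=2g\bigl(m+1/(k+1)\bigr).$$

Now let $A$ be a $k$-clique, and take any $x\in$ `RC`. By (1), each pair satisfies $x(\delta(\{j,j'\}))=4-2x_{jj'}$, and the edges between $j$ and its two cores have total value $2-x_{jj'}-x(D_j)$. Add up the cut values of the cores and pairs that make up $S_A$. Subtracting twice the value of the edges just mentioned leaves an upper bound on $x(\delta(S_A))$. With Lemma 1(i), this gives

$$2(mk+1)\le x(\delta(S_A))\le\sum_{u\in A}x(\delta(C_u))+2\sum_{\text{heads }j\in S_A}x(D_j).$$

Sum this inequality over the $g$ cyclic shifts of $A$. Each core occurs $k$ times, and each head at most $k$ times. Hence $c'x\ge2g(m+1/k)$. Any number between the two bounds therefore reveals whether $H$ has a $k$-clique.

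It remains to make the costs metric. The cost $c'_{0i}$ is $1$ for a core customer, $2$ for a head and $0$ for a tail. Also, $0\le c'_{ij}\le c'_{0i}+c'_{0j}$ for all customers $i$ and $j$. Add $2$ to the cost of each depot edge and $4$ to the cost of every other edge. By (1), this adds the constant $4n$ to the objective. Depot edges now cost between $2$ and $4$, other edges cost between $4$ and $8$, and no edge costs more than the detour through the depot. So the triangle inequality holds. $\square$

**Corollary 1** *The bounds of `RC`, `nSP+RC`, `MCF2K+RC`, `AP+RC` and `nSP+AP+RC` are all strongly $\mathcal{NP}$-hard to compute.*

**Proof.** By Subsection 2.2, each lies between the two bounds in Theorem 2. $\square$

### 4.3 Arbitrary small relaxations

The point $x^*$ might be cut off by some stronger formulation. To deal with all small formulations at once, we need some definitions.

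A *relaxation* $P$ assigns to each $n$ and $Q$ a polyhedron $P_{n,Q}\subseteq\mathbb R^E$ that contains all CVRP solutions. It is *small* if there is an $\varepsilon>0$ such that $P_{n,Q}$ has an extended formulation of size at most $2^{n^{1-\varepsilon}}$ whenever $n$ is sufficiently large and $Q\le n^\varepsilon$. It is *label-invariant* if each $P_{n,Q}$ is invariant under permutations of the customers.

We say that a relaxation $R$ is *tractable* if two conditions hold. First, each $R_{n,Q}$ is a polytope described by inequalities whose encoding length is polynomial in $n$. Second, for metric integer costs, an optimal vertex can be found in time polynomial in $n$, $Q$ and the encoding length of the costs.

Finally, a polytope $Y\subseteq F_N$ *misses* an odd set $U$ if it contains a point with $y(\delta(U))<1$. The following lemma follows from Rothvoss's theorem by a standard symmetrisation argument.

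**Lemma 4** *There is an $\alpha>0$ such that the following holds for all large even $N$. Let $Y\subseteq F_N$ contain all perfect matchings, and have an extended formulation of size at most $2^{\alpha N}$. Then, for some odd $p$ with $3\le p\le N-3$, $Y$ misses at least half of the sets of cardinality $p$.*

**Proof.** Suppose not. Take $N$ copies of $Y$, and apply to each an independent random permutation of the nodes. A given odd set is missed by all of the copies with probability less than $2^{-N}$. There are fewer than $2^N$ odd sets. So, for some choice of permutations, the intersection of the copies misses no odd set. By (a), this intersection is the perfect matching polytope. It has an extended formulation of size at most $N2^{\alpha N}$, which contradicts (b) if $\alpha$ is small enough. $\square$

We can now prove the main result. The most important case is $R=P\,\cap$ `RC`.

**Theorem 3** *Let $P$ be a small relaxation, and let $R$ be a relaxation with*

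$$P\cap\mathtt{RC}\ \subseteq\ R\ \subseteq\ \mathtt{RC}.$$

*If $R$ is tractable, then $\mathcal{NP}=\mathcal{ZPP}$. If, in addition, $P$ is label-invariant, then $\mathcal P=\mathcal{NP}$.*

**Proof.** We use $R$ to decide whether a graph $H$ has a $k$-clique. We may assume that $H$ is large and, after adding dummies, that it satisfies the conditions of Subsection 3.3. By decreasing $\varepsilon$, we may also assume that $1/\varepsilon$ is an integer.

*The instance.* Apply the construction with $N=2(gh)^{2/\varepsilon}$. Then $n=Nh+2gh\le2N^{1+\varepsilon/2}$, which is polynomial in $g$. Moreover,

$$Q\le n^\varepsilon\qquad\text{and}\qquad n^{1-\varepsilon}\le2N^{1-\varepsilon/2}.$$

From now on we omit the subscripts $n$ and $Q$. The polytope

$$Y=\{y\in F_N:\ \Phi(y)\in P\}$$

contains all perfect matchings, and has an extended formulation of size $2^{o(N)}$. So Lemma 4 applies to it.

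*The test.* For an odd set $U$, construct $\hat x$ and $\gamma$ as above. Let LP($U$) be the problem of maximising $\eta$ subject to $y\ge0$, $\eta\ge0$ and

$$y(\delta(a))=1-\eta\qquad(a=1,\dots,N) \tag{8}$$

$$y(\delta(U))=1-(1+2\gamma)\eta \tag{9}$$

$$x=(1-\eta)\,\xi^0+\sum_{ab}y_{ab}\,\xi^{ab}+\eta\,\hat x\ \in\ R. \tag{10}$$

The point $(y,\eta)=(y^U,0)$ is feasible. For any non-negative solution of (8) and (9), we have $\eta<1$, and the vector defined in (10) is

$$x=(1-\eta)\,\Phi\bigl(y/(1-\eta)\bigr)+\eta\,\hat x .$$

By (6) and (9), every critical set $S$ then satisfies

$$s_S(x)=\eta\,\bigl(s_S(\hat x)-\gamma\bigr). \tag{11}$$

Suppose that $H$ has a $k$-clique. By Lemma 3 and (11), any $\eta>0$ makes $x$ violate an RC inequality. Since $R\subseteq$ `RC`, the optimum of LP($U$) is zero for every $U$.

Suppose now that $H$ has no $k$-clique, and that $Y$ misses $U$. Choose $y'\in Y$ with $y'(\delta(U))=1-\theta$ and $\theta>0$. For small $\eta>0$, set

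$$\tau=2\gamma\eta/\theta,\qquad y=(1-\eta-\tau)\,y^U+\tau\,y' .$$

Then (8) and (9) hold, and

$$x=(1-\eta-\tau)\,\Phi(y^U)+\tau\,\Phi(y')+\eta\,\hat x .$$

The three points on the right lie in $P$ and satisfy (1) and (3), so the same is true of $x$. To check (2), we use Lemma 2 to divide the sets $S$ into three classes.

- If $s_S(\Phi(y^U))>0$, then $s_S(x)>0$ for small enough $\eta$. There are only finitely many such sets.
- If $s_S$ vanishes on $\Phi(F_N)$, then $s_S(x)=\eta\,s_S(\hat x)\ge0$, because $\hat x$ is an average of CVRP solutions.
- If $S$ is critical, then $s_S(x)\ge0$ by Lemma 3 and (11).

Hence $x\in P\,\cap$ `RC` $\subseteq R$, and the optimum of LP($U$) is positive.

*Solving the test.* In our instance, $Q$ divides $n$. Let $R^0$ be the face of $R$ on which $x(\delta(0))$ takes its minimum value $2n/Q$. All vectors defined by (8) and (10) have this value, so we may replace $R$ by $R^0$ in (10).

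By (1), $x(E)=n+x(\delta(0))/2$ on $R$. Given any integer objective, add the same large integer to all of its coefficients. The costs become metric, and every optimal vertex of $R$ then lies in $R^0$ and is optimal there for the original objective. An integer of polynomial encoding length suffices, since the vertices of $R$ have polynomial encoding length. Thus we can optimise over $R^0$ in polynomial time. By (c), we can separate over $R^0$, and therefore solve LP($U$), in polynomial time.

*The algorithm.* For each odd $p$ with $3\le p\le N-3$, choose a random set $U$ of cardinality $p$ and solve LP($U$). Answer "no clique" if some optimum is positive. This answer is never wrong. By Lemma 4, it is given with probability at least $1/2$ when there is no clique. Hence $\text{co-}\mathcal{NP}\subseteq\mathcal{RP}\subseteq\mathcal{NP}$, which implies $\mathcal{NP}=\mathcal{RP}\cap\text{co-}\mathcal{RP}=\mathcal{ZPP}$.

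If $P$ is label-invariant, then permuting the blocks $B_a$ shows that $Y$ is invariant under permutations of the nodes of $K_N$. So $Y$ misses either all sets of a given cardinality or none. We can then take $U=\{1,\dots,p\}$, and the algorithm is deterministic. $\square$

Some remarks on the scope of Theorem 3 are in order.

- The relaxation $P$ need not be solvable, or even constructible. The reduction only calls the algorithm for $R$.
- When $Q\le n^{1/4}$, there are only $2^{O(n^{1/4}\log n)}$ routes, elementary or not. The same bound holds for loading patterns and arc-packing variables. So any master LP on these columns is small, if it has at most $2^{\sqrt n}$ rows. It stays small after $n^{1/4}$ rounds of the Sherali–Adams procedure.
- Only the face $R^0$ is used, so the result also holds when the fleet size is fixed at its minimum.

The reduction has $Q=2k+2$. This gives a quantitative version of the theorem.

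**Corollary 2** *Assume ETH. Let $P$ and $R$ be as in Theorem 3, with $P$ label-invariant and $R$ described by inequalities of polynomial encoding length. There is no computable $f$ such that an optimal vertex of $R$ can be found, for metric costs, in time $f(Q)\,I^{o(Q)}$, where $I$ is the input length.*

**Proof.** The deterministic algorithm above makes polynomially many calls, each on an input of length polynomial in $g$. It would therefore detect $k$-cliques in time $f(2k+2)\,g^{o(k)}$, contrary to (f). $\square$

For comparison, when $Q$ is a prime power and demands are unit, RC separation takes $n^{O(Q)}$ time. One minimises the submodular function $w_S(x)$ over each residue class of $|S|$ modulo $Q$, using the algorithm of [18]. On the other hand, elementary routes can be priced in time $2^{O(Q)}I^{O(1)}$ by colour coding [1]. Thus, under ETH and with $Q$ as the parameter, the two-index bound is harder to compute than the elementary set partitioning bound.

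## 5 Conclusion

We have shown that RC separation is strongly $\mathcal{NP}$-hard, and that so is computing each of the five bounds with RC inequalities studied in [15]. Unless $\mathcal{NP}=\mathcal{ZPP}$, no small formulation, whether based on flows, column generation or lift-and-project, yields an LP that is tractable once these inequalities are added.

Our results do not exclude a tractable relaxation that is *strictly stronger* than `RC`. Theorem 3 says that, unless $\mathcal{NP}=\mathcal{ZPP}$, such a relaxation would have to cut off part of $P\,\cap$ `RC` for every small $P$. Ruling it out altogether seems to need different methods. Both "the optimum is at most $B$" and "the `RC` bound exceeds $B$" have short certificates. So a many-one $\mathcal{NP}$-hardness proof for distinguishing them would imply $\mathcal{NP}=\text{co-}\mathcal{NP}$. (Del Pia [6] handles a similar situation, for polytopes of Chvátal rank one, by a reduction from lattice problems.)

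Three other questions remain open. The reduction in Theorem 3, unlike the one in Theorem 2, uses costs encoded in binary, and it would be good to remove this feature. It would also be interesting to know whether the theorem holds for Euclidean instances. Finally, one could seek an analogue for semidefinite relaxations, for which the linear lower bound used in Lemma 4 would have to be replaced by a semidefinite one.
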